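# Estimation from Many Manipulable Inputs: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal commits to a rule that estimates an agent's quality in $[0,1]$ from $n$ binary inputs. The agent values the estimate at a known rate $v$ and can flip each input at a private cost. Costs are additive, are independent of each other and of the agent's inputs and quality, and have regular densities that are positive at zero. We show that, for every joint distribution of inputs and quality, manipulation harms the principal no more than random noise of rate $\varepsilon$ in the inputs, up to an error that vanishes when $\varepsilon\gg(v^2/n)^{1/3}$. This rate is sharp in the worst case for $1/n\ll v\le\sqrt n$. With $v=1$, one informative input and $n-1$ irrelevant ones, the loss from manipulation is $\Theta(n^{-1/3})$. Our estimators have exponential size and work by inducing wasteful effort.

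## 1 Introduction

A search engine that sells clicks must predict click-through rates (CTRs) from data that advertisers control. Each advertiser wants a high prediction, so the data deteriorate when the engine relies on them. For one binary input, [1] shows that the engine should respond by shrinking its estimate toward the population mean. Some accuracy is lost even under the best such rule.

Real learning systems have many inputs. One might expect this to make matters worse, since an advertiser with many inputs will find some that are almost free to change. But the combined cost of many small changes is predictable, even when each cost is private. An estimator can use this to charge for a high estimate almost exactly what it is worth.

**Example 1** *An ad has CTR $1/4$ or $3/4$, according to whether its natural landing page is $0$ or $1$. It also has $m^2$ irrelevant, uniformly random bits, arranged in $m$ blocks of $m$. Each of the $n=m^2+1$ inputs can be flipped at an independent exponential cost with mean one. The advertiser maximizes its estimated CTR minus its costs.*

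*Let the engine estimate $1/4$ for landing page $0$. For landing page $1$, it estimates $3/4$ if every block has even parity, and $0$ otherwise. The least cost $W$ of fixing all the parities has mean $1/2$ and variance $3/(4m)$. If $c_1$ is the cost of changing the landing page, the estimate is exactly right whenever $|W-1/2|<\min(c_1,1/4)$. Hence the mean squared error is $O(n^{-1/4})$.*

We determine how far this effect goes. Let $v$ be the agent's value for a unit of estimate, and put
$$\tau=(v^2/n)^{1/3}.$$
Under the independence and regularity assumptions of Section 2, we prove the following.

- For every prediction problem, the principal can do almost as well against strategic agents as against honest agents whose inputs are flipped at random with probability $\varepsilon\gg\tau$. No input needs to be irrelevant (Proposition 2).
- For $1/n\ll v\le\sqrt n$, the order $\tau$ cannot be reduced. The parity of $k$ uniform inputs is almost perfectly predictable if $k\tau$ is small, and almost completely unpredictable if $k\tau$ is large (Proposition 6).
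- Adding $n-1$ irrelevant inputs to the model of [1] reduces the loss from manipulation from a constant to $\Theta(n^{-1/3})$. Under-utilization of the data disappears in the limit (Proposition 9).

The problem is a regression version of strategic classification [2]. The closest results are those of Frankel and Kartik [3] for one input, and of Ball [4] and Kaur et al. [5] for several. They study linear rules under quadratic costs and explain how to shrink, reweight or drop inputs. We optimize over all rules with values in $[0,1]$ and find the sharp dependence on the number of inputs.

Several of the underlying ideas are old. Wasteful actions can support communication [6, 7], optimal tests can induce falsification [8], and work can serve as a price [9]. Aggregation also erodes private information [10, 11]. Here no action with a known cost is available. The principal must build one from privately priced inputs that may also carry her signal. To our knowledge, the cube-root law and the reduction from manipulation to noise are new.

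## 2 The Model

An agent has natural inputs $\theta\in\{0,1\}^n$ and quality $y\in[0,1]$, with an arbitrary joint distribution. He privately knows $\theta$ and his costs $c_1,\dots,c_n\ge0$. The costs are independent of each other and of $(\theta,y)$. Cost $c_i$ has distribution function $F_i$ and density $f_i$. We assume that for some $\Lambda\ge1$ and every $i$:

- $f_i(c)\le\Lambda/(1+c^2)$ for all $c\ge0$;
- on $[0,1]$, $f_i$ is $\Lambda$-Lipschitz and at least $1/\Lambda$.

Standard uniform and exponential costs qualify. The letter $C$ denotes constants that depend only on $\Lambda$, unless we say otherwise.

For $S\subseteq\{1,\dots,n\}$, let $c(S)=\sum_{i\in S}c_i$, and let $\theta\oplus S$ be $\theta$ with the inputs in $S$ flipped. The principal commits to an *estimation function* $\hat y:\{0,1\}^n\to[0,1]$. An agent who reports $x=\theta\oplus S$ receives
$$U_a=v\,\hat y(x)-c(S).$$
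We call $v>0$ the *stake*. The optimal report $x^*$ is almost surely unique. The principal's equilibrium loss and its optimal value are
$$L(\hat y)=\mathbb E(y-\hat y(x^*))^2,\qquad L^*=\inf_{\hat y}L(\hat y).$$
The case $n=v=1$ is the model of [1], up to the regularity conditions.

A report is *$t$-optimal* if its payoff is within $t$ of the agent's maximum. We write
$$L_t(\hat y)=\mathbb E\max_{x\ t\text{-optimal}}(y-\hat y(x))^2\ \ge\ L(\hat y).$$

Our benchmark involves no incentives. Let $N$ contain each index with probability $\varepsilon$, independently of everything else, and define
$$R(\varepsilon)=\min_{\phi:\{0,1\}^n\to[0,1]}\mathbb E(y-\phi(\theta\oplus N))^2.$$
Thus $R(0)$ is the loss when manipulation is impossible. Since costs are independent of $(\theta,y)$, we have $L^*\ge R(0)$.

## 3 Results

Section 3.1 treats a principal who knows the distributions. Section 3.2 removes her knowledge of the cost distributions when $v=1$. Section 3.3 considers the agents' payoffs.

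### 3.1 Estimation Functions

Our main result compares manipulation with noise.

**Proposition 2** *For every $t\ge\tau$ and $\varepsilon\in(0,1/2]$, there is an estimation function with*
$$L_t(\hat y)\le R(\varepsilon)+C(t/\varepsilon)^{1/13}.$$
*In particular, $L^*\le R(\varepsilon)+C(\tau/\varepsilon)^{1/13}$.*

**Proof.** We first construct a random *puzzle* that pays a prize close to a prescribed $B\in(0,v]$ but leaves the agent a net gain of order $t$. For this construction, assume that $\tau\le t\le1$ and that $t/v$ is below a small constant.

Put
$$m_i=\mathbb Ee^{-c_i/t},\qquad M=\sum_i m_i.$$
Call $\hat M>0$ *calibrated* if $|M/\hat M-1|\le Kt/v$. Here $K$ is fixed, and constants may depend on it. Until Section 3.2 we can take $\hat M=M$ and $K=0$.

Set $\rho=B/(t\hat M)$. Since $t/C\le m_i\le\Lambda t$ and $v^2\le nt^3$,
$$\rho nt^2\le Cv,\qquad \rho\le Ct/v<1,\qquad \rho^2nt\le C,\qquad |\rho M-B/t|\le K. \tag{1}$$

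An *offer* is a string $z\in\{0,1,*\}^n$. A report *matches* $z$ if it agrees with $z$ outside the stars. An offer with $s$ stars has weight $\omega_z=\rho^{n-s}(1-\rho)^s$ and prize
$$r_z=t\ln(\omega_z/\gamma_z)-B,$$
where the $\gamma_z$ are independent exponential variables with mean one. The prizes are drawn and published before the agent acts.

The cheapest way to match $z$ is to flip $S_z=\{i:z_i=1-\theta_i\}$. The *net value* of $z$ is therefore $u_z=r_z-c(S_z)$. Let $u^*=\max_z u_z$, and call the maximizer $z^*$ the *winner*. Finally, let $Q$ be the probability distribution on pairs $(c,S)$ with density proportional to
$$\rho^{|S|}e^{-c(S)/t}\prod_i f_i(c_i).$$

**Lemma 3** *For every $\theta$ and $\ell\ge0$, the following hold over the costs and prizes.*

*(a) $\Pr(|u^*|>\ell t)\le Ce^{-\ell}$.*

*(b) For every measurable set $\mathcal A$ of pairs $(c,S)$,*
$$\Pr\big(\text{some }z\text{ has }u_z\ge-\ell t\text{ and }(c,S_z)\in\mathcal A\big)\le Ce^{\ell}Q(\mathcal A).$$

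*(c) Both $\mathbb E_Q(c(S)-B)^2$ and $\mathbb E(r_{z^*}-B)^2$ are at most $C(vt+v^2t^2)$. Moreover, $|\mathbb Er_{z^*}-B|\le C(1+v)t$.*

**Proof.** We use the calculation behind logit choice [12]. Given $c$, the variables $e^{-u_z/t}$ are independent exponentials with rates $\lambda_z=\omega_ze^{-(B+c(S_z))/t}$. The offers with $S_z=S$ have total weight $\rho^{|S|}$, so
$$Z:=\sum_z\lambda_z=e^{-B/t}\prod_i(1+\rho e^{-c_i/t}).$$
Given $c$, the variable $e^{-u^*/t}$ is thus exponential with rate $Z$, and $z$ wins with probability $\lambda_z/Z$. By (1) and the inequality $(1+a)^{-1}\le1-a+a^2$ for $a\ge0$,
$$\mathbb EZ\le e^{\rho M-B/t}\le C,\qquad \mathbb EZ^{-1}\le e^{B/t-\rho M+\rho^2M}\le C.$$
Part (a) follows from $\Pr(u^*>\ell t)\le e^{-\ell}\mathbb EZ$ and
$$\Pr(u^*<-\ell t)=\mathbb E\exp(-Ze^\ell)\le e^{-\ell}\mathbb EZ^{-1}.$$

For (b), note that $\Pr(u_z\ge-\ell t\mid c)\le e^\ell\lambda_z$. A union bound gives $e^\ell\,\mathbb EZ\cdot Q(\mathcal A)$.

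For (c), consider either $Q$ or the distribution of $(c,S_{z^*})$. In both cases the pairs $(c_i,1\{i\in S\})$ are independent. In both cases the joint density of $c_i=c$ and $i\in S$ lies between $1-\rho$ and $1$ times $\rho e^{-c/t}f_i(c)$. Hence
$$\operatorname{Var}c(S)\le2\Lambda\rho nt^3\le Cvt.$$
With $M_1=\sum_i\mathbb E[c_ie^{-c_i/t}]$, the mean of $c(S)$ is within $\rho^2M_1\le Ct$ of $\rho M_1$. Our assumptions give $|f_i(c)-f_i(0)|\le\Lambda c$ for all $c$, so
$$|M_1-tM|=\Big|\sum_i\int_0^\infty(c-t)e^{-c/t}\big(f_i(c)-f_i(0)\big)\,dc\Big|\le Cnt^3.$$
By (1), the mean of $c(S)$ is therefore within $C(1+v)t$ of $B$. Since $t\le v$, this proves the claim for $Q$. The claims for $r_{z^*}=u^*+c(S_{z^*})$ follow using (a). ∎

Next we use puzzles to implement any predictor that resists a small manipulation budget. For $h:\{0,1\}^n\to[0,1]$, define
$$\Phi_h(\theta,b)=\mathbb E_c\max_{S:\,c(S)\le b}|h(\theta\oplus S)-h(\theta)|.$$

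**Lemma 4** *Let $0<\delta<1$ and $\tau\le t\le\delta^5$. For every $h$ there is an estimation function with*
$$\mathbb E\max_{x\ t\text{-optimal}}|\hat y(x)-h(\theta)|\le C\delta+C\delta^{-3}\,\mathbb E\,\Phi_h(\theta,2t\delta^{-5}).$$

**Proof.** We may assume that $\delta$ is below a small constant. A $t$-optimal report costs at most $v+t$. If $t>\delta^5v$, this is at most $2t\delta^{-5}$, and $\hat y=h$ works. So assume $t\le\delta^5v$.

For each integer $j\ge1$ with $(j+3)\delta\le1$, draw a puzzle with $B_j=j\delta v$. An offer from puzzle $j$ is *available* at $x$ if $x$ matches it and $|h(x)-j\delta|\le5\delta$. Every point of $[0,1]$ is within $4\delta$ of some $j\delta$, so every $x$ has an available offer. Define
$$\hat y(x)=\delta+\frac1v\max\{\text{prizes of offers available at }x\},$$
truncated to $[0,1]$. We prove the bound in expectation over the puzzles, which implies it for some realization.

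Fix $\theta$, and choose $j_0$ with $|h(\theta)-j_0\delta|\le4\delta$. Put $\ell=\ln(1/\delta)$ and $b=(3\ell+1)t$, so that $b<\delta v$. Call an offer *competitive* if its net value is at least $-(\ell+1)t$. Consider three conditions.

1. Every puzzle has $u^*\le2\ell t$, and puzzle $j_0$ has $u^*\ge-\ell t$.
2. Every competitive offer $z$ from any puzzle $j$ satisfies $|c(S_z)-B_j|\le\delta v$.
3. Every competitive offer $z$ satisfies $|h(\theta\oplus(S_z\cup T))-h(\theta)|\le\delta$ for all $T$ disjoint from $S_z$ with $c(T)\le b$.

Suppose that all three hold. A competitive offer from puzzle $j$ then has $|r_z-B_j|\le2\delta v$. The winner $z^*$ of puzzle $j_0$ is available at $\theta\oplus S_{z^*}$ by condition 3, and $\delta+r_{z^*}/v\le1$. The agent can therefore obtain at least $\delta v-\ell t$.

Any $t$-optimal report $x$ thus yields at least $\delta v-(\ell+1)t>0$, so its estimate was not truncated from below. Let $z$, from puzzle $j$, be the best offer available at $x$. Write $x=\theta\oplus(S_z\cup T)$ with $T$ disjoint from $S_z$. Then
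$$u_z-c(T)\ge-(\ell+1)t.$$
So $z$ is competitive, and $c(T)\le b$ by condition 1. Condition 3 and availability give $|j\delta-h(\theta)|\le6\delta$. It follows that $|\hat y(x)-h(\theta)|\le9\delta$.

It remains to bound the probability that a condition fails. There are at most $1/\delta$ puzzles. By Lemma 3(a), condition 1 fails with probability at most $C\delta$. By Lemma 3(b), (c) and Chebyshev's inequality, condition 2 fails with probability at most $C\delta^{-4}(t/v+t^2)\le C\delta$.

For condition 3, fix a puzzle. Under $Q$, each $i$ belongs to $S$ independently, with probability $\pi_i\le\pi:=\Lambda\rho t$. Given $S$, the costs outside $S$ have their original distributions. We generate these variables from a cost vector $c'$ with the original distribution. Let $\xi_i=F_i(c_i')$, which is uniform, and put $S=\{i:\xi_i\le\pi_i\}$. For $i\notin S$, define $c_i$ by
$$F_i(c_i)=\frac{\xi_i-\pi_i}{1-\pi_i},\qquad\text{so that}\qquad \xi_i\le\pi+\Lambda c_i.$$

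Let $T$ be disjoint from $S$ with $c(T)\le b$. Each $i\in S\cup T$ has $\xi_i\le\pi+\Lambda b<1/\Lambda$, and hence $c_i'\le\Lambda\xi_i$. Furthermore, either $\xi_i\le2\pi$, or $i\in T$ and $\xi_i\le2\Lambda c_i$. With $J=\#\{i:\xi_i\le2\pi\}$, we obtain
$$c'(S\cup T)\le2\Lambda\pi J+2\Lambda^2b.$$
By (1), $\mathbb E[\pi J]\le2n\pi^2\le Ct$. Outside an event of probability $C\delta^3$ we have $\pi J\le t\delta^{-3}$, and then $c'(S\cup T)\le2t\delta^{-5}$ for all such $T$.

By Markov's inequality, the $Q$-probability that $S$ violates the inequality in condition 3 is at most $C\delta^3+\delta^{-1}\Phi_h(\theta,2t\delta^{-5})$. Lemma 3(b) and the union over puzzles multiply this by $C\delta^{-2}$. Averaging over $\theta$ completes the proof. ∎

The last step shows that averaging over noise gives the required resistance. This operation is randomized smoothing [13, 14]. We need a guarantee that is independent of $n$, although a fixed budget $b$ buys on the order of $\sqrt{nb}$ flips.

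**Lemma 5** *Let $\phi:\{0,1\}^n\to[0,1]$ and $h(x)=\mathbb E\phi(x\oplus N)$, where $N$ has rate $\varepsilon\in(0,1/2]$. Then $\Phi_h(\theta,b)\le C\sqrt{b/\varepsilon}$ for all $\theta$ and $b>0$.*

**Proof.** We may assume $b\le\varepsilon$. Put $\lambda=\sqrt{b\varepsilon}\le\varepsilon$. Let $S$ maximize $\lambda h(\theta\oplus S)-c(S)$, and let $G=h(\theta\oplus S)-h(\theta)$. Then $0\le G\le1$ and $c(S)\le\lambda G$.

We claim that for every nonempty $T$, with $k=|T|$ and $C_1=2e^2\Lambda^3$,
$$\Pr(T\subseteq S)^2\le C_1^k\,\mathbb E\Big[1\{T\subseteq S\}\prod_{i\in T}c_i\Big]. \tag{2}$$
By Jensen's inequality, it suffices to prove this with the costs outside $T$ fixed. For $A\subseteq T$, let $V(A)$ be the best objective value among sets that meet $T$ in $A$, without charging for $A$. Up to a null set, $T\subseteq S$ exactly when $(c_i)_{i\in T}$ lies in
$$D=\{c\in\mathbb R_+^T:\ c(T\setminus A)\le V(T)-V(A)\text{ for all }A\subseteq T\}.$$
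This set is closed, convex and downward closed. It lies in $[0,1]^T$ because $V(T)-V(T\setminus\{i\})\le\lambda$. We may assume that it has positive volume.

As in Lozanovskii's factorization [15], choose $a\in D$ maximizing $\prod_i a_i$. The first-order condition gives $\sum_i c_i/a_i\le k$ throughout $D$. Hence
$$\Pr(D)\le\Lambda^k\frac{k^k}{k!}\prod_i a_i\le(e\Lambda)^k\prod_i a_i.$$
On the other hand, $D$ contains the box $\prod_i[0,a_i]$, so
$$\mathbb E\Big[1_D\prod_i c_i\Big]\ge(2\Lambda)^{-k}\prod_i a_i^2.$$
These two bounds prove (2).

Now define $\psi_i$ by $1+\psi_i=(1-\varepsilon)/\varepsilon$ if $i\in N$, and $1+\psi_i=\varepsilon/(1-\varepsilon)$ otherwise. The $\psi_i$ are independent, with mean zero and variance at most $1/\varepsilon$. A change of measure gives
$$h(\theta\oplus S)=\mathbb E_N\Big[\phi(\theta\oplus N)\prod_{i\in S}(1+\psi_i)\Big].$$
Expand the product and average over $c$. The products $\prod_{i\in T}\psi_i$ are orthogonal, so Cauchy–Schwarz and (2) give
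$$
\begin{aligned}
(\mathbb EG)^2&\le\sum_{T\ne\emptyset}\varepsilon^{-|T|}\Pr(T\subseteq S)^2
\le\mathbb E\prod_{i\in S}(1+C_1c_i/\varepsilon)-1\\
&\le\mathbb Ee^{C_1\lambda G/\varepsilon}-1\le C\frac\lambda\varepsilon\,\mathbb EG.
\end{aligned}
$$
Thus $\mathbb EG\le C\lambda/\varepsilon$. By the optimality of $S$, any set of cost at most $b$ raises $h$ by at most $G+b/\lambda$, whose mean is at most $C\sqrt{b/\varepsilon}$. The same argument for $1-\phi$ bounds decreases in $h$. ∎

To finish the proposition, we may assume $t<\varepsilon$. Let $\phi$ attain $R(\varepsilon)$, and let $h$ be as in Lemma 5. By Jensen's inequality, $\mathbb E(y-h(\theta))^2\le R(\varepsilon)$.

Apply Lemma 4 with $\delta=(t/\varepsilon)^{1/13}$, which satisfies $t\le\delta^5$. Lemma 5 gives $\Phi_h(\theta,2t\delta^{-5})\le C\delta^4$, so the bound in Lemma 4 is $C\delta$. The result follows from
$$(y-\hat y(x))^2\le(y-h(\theta))^2+2|\hat y(x)-h(\theta)|.\qquad∎$$

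Consider a family of problems in which $R(\varepsilon)-R(0)\to0$ as $\varepsilon\to0$, uniformly in $n$. Examples are problems in which $\mathbb E[y\mid\theta]$ depends on a bounded number of inputs, and weighted majorities of uniform inputs [16]. For such a family, Proposition 2 shows that the loss from manipulation tends to zero whenever $v=o(\sqrt n)$.

There is a simple intuition for the cube root. Suppose that an agent must spend $v$ on flips that cost about $t$ each. His bill is uncertain by $t$ because flips are indivisible. It is also uncertain by $v/\sqrt{nt}$, because his supply of about $nt$ such flips is random. The two errors balance at $t=\tau$. The next proposition shows that no estimation function escapes this tradeoff.

**Proposition 6** *Let $1/n\le v\le\sqrt n$. Suppose that $\theta$ is uniform and that $y\in\{0,1\}$ is the parity of its first $k\ge1$ inputs. Then*
$$\frac14-\frac{C}{\sqrt{k\tau}}\le L^*\le C(k\tau)^{1/14}.$$

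**Proof.** For the upper bound, we may assume $k\tau\le1$. Use $R(\varepsilon)\le k\varepsilon$ in Proposition 2, with $\varepsilon=(k\tau)^{1/14}/(2k)$.

For the lower bound, fix any $\hat y$ and note that $\tau\le\min(1,v)$. Let $u(w)$ be the agent's optimal payoff when his stake is $w$, and let $\sigma_w$ be the estimate he then receives. The function $u$ is convex, with subgradient $\sigma_w$, so $\sigma_w$ is nondecreasing.

**Lemma 7** *If $1/n\le v\le\sqrt n$, then for every $\hat y$ and $\theta$, the function $\Gamma(w)=\mathbb E_c\sigma_w$ is $(C/\tau)$-Lipschitz on $[v/2,3v]$.*

**Proof.** We treat small costs by perturbing their distribution, in the spirit of [17], and large costs by counting pivotal inputs.

The value $\Gamma(w)$ is continuous in each density in $L^1$. By modifying the densities beyond $1$ and renormalizing, we may assume that they are Lipschitz with bounded support, at the price of doubling $\Lambda$. Since $\sigma_w(c)=\sigma_1(c/w)$,
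$$\Gamma(w)=\int\sigma_1(a)\prod_i wf_i(wa_i)\,da.$$
Put $q_i(c)=cf_i(c)$. Differentiation gives
$$w\Gamma'(w)=\sum_i\int\sigma_w(c)\,q_i'(c_i)\prod_{j\ne i}f_j(c_j)\,dc.$$
Split $q_i=q_i\chi+q_i(1-\chi)$, where $\chi(c)=\max(1-c/\tau,0)$.

The first part contributes $\mathbb E[\sigma_w\sum_i\zeta_i]$, where $\zeta_i=(q_i\chi)'(c_i)/f_i(c_i)$ for $c_i\le\tau$ and $\zeta_i=0$ otherwise. The $\zeta_i$ are independent, have mean zero and are bounded by $C$. Each is nonzero with probability at most $\Lambda\tau$. By Cauchy–Schwarz, the contribution is at most $C\sqrt{n\tau}$.

For the second part, fix all costs except $c_i$. There is a threshold $\Delta\ge0$ such that the agent flips input $i$ when $c_i<\Delta$ and does not when $c_i>\Delta$. On each side, $\sigma_w$ is constant. The integral over $c_i$ is therefore at most
$$q_i(\Delta)(1-\chi(\Delta))\le\frac{\Delta^2f_i(\Delta)}\tau\le\frac{2\Lambda^2}\tau\int_0^\Delta cf_i(c)\,dc.$$
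The last inequality holds because $\Delta^2f_i(\Delta)\le\Lambda\min(\Delta,1)^2$, while the integral is at least $\min(\Delta,1)^2/(2\Lambda)$. Averaging and summing over $i$ gives $2\Lambda^2/\tau$ times the agent's expected expenditure. That expenditure is at most $w$, since estimates lie in $[0,1]$.

Thus $0\le w\Gamma'(w)\le C(\sqrt{n\tau}+w/\tau)$. Finally, $\sqrt{n\tau}=v/\tau$. ∎

Suppose that another agent has payoff function $\tilde u$ and estimates $\tilde\sigma_w$, and that $|\tilde u-u|\le b$. Comparing difference quotients of these two convex functions gives, for $0<s<v$,
$$\sigma_{v-s}-2b/s\le\tilde\sigma_v\le\sigma_{v+s}+2b/s. \tag{3}$$

We may assume $k\tau\ge4$. Pair each agent $(\theta,c)$ with the agent who has the same costs and differs only in the cheapest of the first $k$ inputs. This pairing preserves the distribution and reverses $y$. The two payoff functions differ by at most $b=\min_{i\le k}c_i$, and $\mathbb E\min(b,1)\le\Lambda/k$.

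Take $s=\sqrt{\tau/k}\le\tau/2$. By (3), and because estimates lie in $[0,1]$,
$$|\tilde\sigma_v-\sigma_v|\le\sigma_{v+s}-\sigma_{v-s}+2\min(b,1)/s.$$
Lemma 7 now gives $\mathbb E|\tilde\sigma_v-\sigma_v|\le C/\sqrt{k\tau}$. The absolute errors for the two agents sum to at least $1-|\tilde\sigma_v-\sigma_v|$. Therefore
$$L(\hat y)\ge\tfrac14\,\mathbb E(1-|\tilde\sigma_v-\sigma_v|)^2\ge\tfrac14-C/\sqrt{k\tau}.\qquad∎$$

To see that the rate in Proposition 2 is sharp, let $nv\to\infty$, $v\le\sqrt n$ and $\varepsilon=o(\tau)$. Since $n\tau\to\infty$, we can choose $k\le n$ with $k\tau\to\infty$ and $k\varepsilon\to0$. Then $R(\varepsilon)\to0$, while $L^*$ tends to $1/4$, the loss from ignoring the data.

Differences in agents' overall ability to manipulate are known to destroy information [3, 18]. Such differences are equivalent to differences in the stake, and they enter our bounds through their spread.

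**Corollary 8** *Let $1/n\le v\le\sqrt n$ and $0<d\le\min(1,v)$. Suppose that the stake is private, uniform on $[v,v+d]$, and independent of everything else. Then the bounds on $L^*$ in Propositions 2 and 6 hold with $\max(\tau,d)$ in place of $\tau$.*

**Proof.** An optimal report at any stake in $[v,v+d]$ is $d$-optimal at stake $v$. Proposition 2 with $t=\max(\tau,d)$ gives the upper bounds.

For the lower bound, average over the stake $w$. Monotonicity of $\sigma_w\in[0,1]$ gives $\mathbb E(\sigma_{w+s}-\sigma_{w-s})\le2s/d$. For $s\le v/2$, Lemma 7 also gives the bound $Cs/\tau$. Repeat the pairing argument with the smaller of these and with $s=\sqrt{\max(\tau,d)/k}$. ∎

We now return to the setting of Example 1. In the *two-type model*, $v=1$, $n\ge2$, and $\theta_1$ is independent of the other inputs. We assume $\Pr(\theta_1=1)=p\in(0,1)$ and $\mathbb E[y\mid\theta]=g_{\theta_1}$, where $0<g_0<g_1<1$. This is the model of [1] with $n-1$ irrelevant inputs added. Constants in this model may also depend on $p,g_0,g_1$. The excess loss is
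$$\mathcal E(\hat y)=L(\hat y)-R(0)=\mathbb E(\hat y(x^*)-g_{\theta_1})^2.$$

**Proposition 9** *In the two-type model, $C^{-1}n^{-1/3}\le L^*-R(0)\le Cn^{-1/3}$.*

**Proof.** Put $t=(n-1)^{-1/3}$. For the upper bound, we may assume that $n$ is large. Draw a puzzle on inputs $2,\dots,n$ with $B=g_1-g_0$. If $x_1=0$, estimate $g_0$. If $x_1=1$, estimate $g_0$ plus the largest prize that $x$ matches, truncated to $[0,1]$.

Suppose that $|u^*|<\min(c_1,g_0)$ and $g_0+r_{z^*}\le1$. Before any charge for input $1$, the best payoff with $x_1=0$ is $g_0$, and the best with $x_1=1$ is $g_0+u^*$. The agent therefore reports $x_1=\theta_1$. His estimate differs from $g_{\theta_1}$ by $0$ or by $r_{z^*}-B$. By Lemma 3, our supposition fails with probability at most
$$\Lambda\mathbb E|u^*|+\frac{\mathbb E(u^*)^2}{g_0^2}+\frac{\mathbb E(r_{z^*}-B)^2}{(1-g_1)^2}\le Ct.$$
Also $\mathbb E(r_{z^*}-B)^2\le Ct$. So some realization of the puzzle has $\mathcal E(\hat y)\le Ct$.

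For the lower bound, fix any $\hat y$. Let $\sigma^0$ and $\sigma^1$ be the estimates received by two agents who differ only in $\theta_1$. Since $pa^2+(1-p)b^2\ge p(1-p)(a-b)^2$,
$$\mathcal E(\hat y)\ge p(1-p)\,\mathbb E\big(g_1-g_0-(\sigma^1-\sigma^0)\big)^2. \tag{4}$$

Compare both agents with one who can change input $1$ for free. He faces the estimation function $\max_{x_1}\hat y(x_1,\cdot)$ on $n-1$ inputs. His payoff function does not depend on $c_1$ and is within $c_1$ of each of theirs. By (3) and Lemma 7, for $s\le1/2$,
$$\mathbb E\big[|\sigma^1-\sigma^0|\ \big|\ c_1\big]\le Cs/t+4c_1/s.$$
Take $s=\eta t$ for a small constant $\eta$. The right side is then at most $(g_1-g_0)/2$ whenever $c_1\le\eta^2t$. This event has probability at least $\eta^2t/\Lambda$. Jensen's inequality and (4) give $\mathcal E(\hat y)\ge t/C$. ∎

The loss of the predictor $\mathbb E[y\mid x^*]$ is at least $R(0)$, so
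$$\mathbb E\big(\hat y(x^*)-\mathbb E[y\mid x^*]\big)^2\le\mathcal E(\hat y).$$
As $n$ grows in the two-type model, asymptotically optimal estimates therefore approach the conditional expectation, with no shrinkage toward the mean.

### 3.2 Estimation Strategies

The optimal weight in [1] depends on the unknown cost distribution. Our construction depends on the $n$ cost distributions only through $\Lambda$ and the single number $M$. When $v=1$, the principal can measure $M$ without observing any qualities.

**Proposition 10** *Let $v=1$, $t=n^{-1/3}$ and $n\ge C$. Suppose that $\Lambda$ is all the principal knows about the cost distributions. For any $\eta\in(0,1)$, she can find a calibrated $\hat M$ with probability at least $1-\eta$ from the reports of $\lceil n^{1/3}/\eta\rceil$ independent agents. Each agent faces a fresh draw from one fixed distribution over estimation functions. The constant $K$ depends only on $\Lambda$.*

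**Proof.** Set $\rho=t/(4\Lambda)$. This is the parameter of an exactly calibrated puzzle with the unknown target $B=\rho tM\in[1/C,1/4]$. The shifted prizes $r_z+B=t\ln(\omega_z/\gamma_z)$ can be drawn without knowing $B$. Let the estimate at $x$ be $1/4$ plus the largest shifted prize that $x$ matches, truncated to $[0,1]$.

Let $Y$ be the estimate that an agent receives. Put $X=1/4+B+r_{z^*}$ and $\mu=1/4+2B\le3/4$. By Lemma 3, $|\mathbb EX-\mu|\le Ct$ and $\mathbb E(X-\mu)^2\le Ct$.

We have $Y=X$ unless $u^*\le-1/4$ or $X>1$, an event of probability at most $Ct$. Since $|Y-X|\le1+|X-\mu|$, Cauchy–Schwarz gives $\mathbb E|Y-X|\le Ct$. Hence $|\mathbb EY-\mu|\le Ct$. Also $\operatorname{Var}Y\le\mathbb E(Y-\mu)^2\le Ct$.

By Chebyshev's inequality, the sample mean $\bar Y$ is within $Ct$ of $\mu$ with probability at least $1-\eta$. On this event $\hat M=(\bar Y-1/4)/(2\rho t)$ is calibrated, because $B\ge1/C$ and $n$ is large. ∎

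This gives an estimation strategy for $v=1$. The principal first posts a constant estimate, under which nobody manipulates, and fits any predictor $\phi$ with values in $[0,1]$ to the resulting data. She then measures $M$ and applies Lemma 4 to the smoothed predictor. The proof of Proposition 2 works for every $\phi$. When calibration succeeds, her expected equilibrium loss is therefore at most
$$\mathbb E(y-\phi(\theta\oplus N))^2+C(n^{-1/3}/\varepsilon)^{1/13}.$$

### 3.3 Agent Surplus

In [1], a little shrinkage benefits both the principal and the average agent. The further gain in accuracy obtained here comes at the agents' expense.

**Proposition 11** *In the two-type model, every estimation function has equilibrium agent surplus*
$$\mathbb EU_a\le g_0+C\sqrt{\mathcal E(\hat y)}.$$

**Proof.** For $j\in\{0,1\}$, let $A_j\in[0,1]$ be the best payoff among reports with $x_1=j$, before any charge for input $1$. The difference $\Delta=A_1-A_0$ is independent of $(\theta_1,c_1)$. If $c_1<|\Delta|$, both types make the same report. This event has probability at least $\mathbb E|\Delta|/\Lambda$, so (4) gives $\mathbb E|\Delta|\le C\mathcal E(\hat y)$.

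The payoff of type $1$ exceeds that of type $0$ by at most $|\Delta|$. The expected payoff of type $0$ is at most its expected estimate, which is at most $g_0+\sqrt{\mathcal E(\hat y)/(1-p)}$. The claim follows since $\mathcal E(\hat y)\le1$. ∎

By comparison, the weighted-average rules of [1] estimate at least $g_0$ after report $0$ and at least $\mathbb E[y]$ after report $1$. They leave a surplus of at least $g_0+p^2(g_1-g_0)$. Thus any sequence of rules whose excess loss tends to zero eventually leaves agents worse off than those rules do. Waste is necessary for this level of accuracy.

## 4 Conclusion

When many binary inputs have independent, regular manipulation costs and the stake is known, a principal can reduce manipulation to random noise of order $(v^2/n)^{1/3}$. For $1/n\ll v\le\sqrt n$, she cannot do better in the worst case. The permanent loss of accuracy found with one input can therefore vanish with many, even when the extra inputs say nothing about quality.

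The lower bound does not say that every problem needs this noise rate, and we have not optimized the exponent $1/13$ in the error term. Our rate-optimal estimators use exponentially many offers and assume that agents respond almost optimally. In its special case, Example 1 achieves $O(n^{-1/4})$ with linear-time computation on both sides. We do not know whether the cube-root rate can be attained efficiently.
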